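# An Exact Sampling Representation for Models of Strategic Network Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether strategic interactions can be removed from an observed network. In the sparse random utility model of Menzel (2021), suppose that links are complements, link shocks are exponential, and the least pairwise stable network is observed. We give an explicit random rule that imputes marginal costs and adds links, and whose output is an exact draw from a model without interactions. Externalities may have any strength and any range, and no equilibrium is computed. This yields tests of exact size from a single network. It also yields moment conditions with an explicit variance, which are asymptotically normal whenever that variance converges. After a correction by added noise, they are asymptotically normal even at tipping points, where network averages obey no law of large numbers. For a class of node-specific externalities, the moments globally identify homophily and strategic effects and estimate both at the root-$n$ rate.

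**JEL Classification:** C12, C13, C57, D85

**Keywords:** Network Formation, Strategic Complements, Exact Inference, Tipping Points

## 1. Introduction

We study inference from one large network in which links are strategic complements. Complementarity arises when well-connected agents make better partners, or when a link gives access to the partner's own contacts. One new link can then trigger others, and the resulting cascade may reach a positive fraction of the population.

Such cascades make the distribution of the network hard to describe. The likelihood depends on which of many stable networks is selected. Close to a tipping point, even the average degree can remain random in the limit.

Menzel (2021) approaches this problem through a latent *pre-network*, consisting of the pairs who would link if their systematic payoffs were as large as possible. The pre-network has no strategic interactions. His sampling representation starts from it and approximates the equilibrium. We ask about the opposite direction: given the equilibrium network and a parameter value, can one draw the pre-network? If so, every test for the model without interactions becomes a test for the strategic model.

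### Contribution

The obstacle is that each agent's marginal cost of linking is unobserved and affects the entire equilibrium. We show that for the least stable network with exponential link shocks, the likelihood is the probability of stability times a factor that does not involve those costs (Theorem 3.1). The factor is a complicated function of the externalities, but it cancels from the conditional law of the costs. This has three consequences.

1. The pre-network can be drawn from its exact conditional law. Tests of any parameter value then have exact size at every $n$ (Theorem 3.2).
2. Averaging over that draw gives moment conditions that depend on the network through a vector of inclusive values. These moments satisfy a central limit theorem without weak dependence or regularity of an aggregate fixed point (Theorem 5.1).
3. For node-specific externalities satisfying a primitive condition, the moments identify the parameters globally. Estimators converge at the root-$n$ rate, uniformly over bounded interaction strengths (Theorem 5.2).

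### Literature

The payoffs, the sparse scaling and the use of inclusive values are taken from Menzel (2016, 2021). The central limit theorem in the second paper assumes externalities of finite radius and a differentiable limiting map with regular fixed points. It leaves formulas for the bias and variance to later work. Leung and Moon (2026) prove a central limit theorem under local externalities, subcritical interactions and decentralized selection. We need neither locality, subcriticality nor a regular fixed point, but we do restrict the sign of the interactions, the shock distribution and the selection rule.

Gao and Li (2026) obtain finite-sample confidence sets from one network under arbitrary selection. Their sets are conservative, rest on partial identification, and do not allow unobserved node effects. Gao, Li and Xu (2026) study identification with such effects. Miyauchi (2016) derives bounds from the extremal equilibria under complementarity. Gao, Li and Zheng (2026) approximate the integrated likelihood of a model with random node effects, growing degrees and no interactions.

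The closest work is Graham and Pelican (2023), who also select the least equilibrium. They simulate its likelihood and leave open the statistical theory for a single large game. Their sampler uses, as we do, that the least equilibrium places only a separate threshold condition on each inactive decision.

Several tools are borrowed. Testing with imputed latent variables goes back to Gouriéroux, Monfort, Renault and Trognon (1987). Our exponential identity and triangular degree equations have analogs for the final size of an epidemic (Ball, 1986; Becker, 1989; Lefèvre and Picard, 1990). The proofs use a quadratic likelihood expansion as in Le Cam and Yang (2000) and a concentration argument of Chatterjee (2007).

Section 2 sets out the model. Section 3 gives the exact representation, and Section 4 approximates it by inclusive values. Section 5 contains the asymptotic results, and Section 6 concludes. Proofs are in the appendices.

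## 2. Setup

There are $n$ agents, whose observed attributes $X=(x_1,\dots,x_n)$ are held fixed. A network $L$ is a set of unordered pairs $ij$, and $d_i$ is the degree of $i$. Sums and products over $ij$ run over unordered pairs of distinct nodes. Sums over $i,j$ run over all $n^2$ ordered pairs.

All primitives may vary with $n$, provided the constants in the assumptions do not. We write $c,C$ for positive constants and $\tilde O(a_n)$ for a quantity bounded by $Ca_n(\log n)^C$.

### 2.1. Structural Model

At the network $L$, agent $i$ wants a link to $j$ if
$$U^*_{ij}(L)+\varepsilon_{ij}\ge MC_i .$$
The systematic payoff $U^*_{ij}(L)=U^*_{ij}(L,X;\theta)$ is known up to $\theta\in\Theta$. The link shocks $\varepsilon_{ij}$ and marginal costs $MC_i$ are unobserved.

**Assumption 2.1. (Complementarity)** For all $\theta$, $|U^*_{ij}(L)|\le\bar U$. At the true value $\theta_0$, each $U^*_{ij}(L)$ is nondecreasing in $L$.

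The bound $\bar U$ is arbitrary, and payoffs may depend on the whole network. We work with the transformed costs $W_i:=\sqrt n\,e^{-MC_i}$.

**Assumption 2.2. (Shocks)** (i) The $\varepsilon_{ij}$, $i\ne j$, are i.i.d. standard exponential. Independently of them, the $W_i$ are i.i.d. with a known density $f_n$, and $MC_i\ge\bar U$. (ii) For large $n$, $f_n$ is supported on $[0,\log^2n]$, where it satisfies $|\log f_n(w)+w|\le C(1+w^2)/\sqrt n$.

In Menzel (2021), $MC_i$ is the maximum of $J=[\sqrt n]$ shocks. If these are exponential, $W_i$ has density $(J/\sqrt n)(1-w/\sqrt n)^{J-1}$. If they are Gumbel, $W_i$ is exponential with rate $J/\sqrt n$. Both laws satisfy the assumption for large $n$ once we condition on $\max_iW_i\le\log^2n$. That event fails with probability smaller than any power of $1/n$.

### 2.2. Solution Concept

Let $\Phi(L)$ be the set of pairs in which both agents want the link at $L$. A network is *pairwise stable* (Jackson and Wolinsky, 1996) if $\Phi(L)=L$. Since $\Phi$ is monotone, the sequence $\emptyset,\Phi(\emptyset),\Phi^2(\emptyset),\dots$ increases to a stable network $L^*$ that is contained in every other one.

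**Assumption 2.3. (Selection)** The observed network is $L^*$.

This is the outcome of myopic tâtonnement from the empty network, in whatever order links are added.

### 2.3. Network Moments

The pre-network $\bar L$ consists of the pairs with $\bar U+\varepsilon_{ij}\ge MC_i$ and $\bar U+\varepsilon_{ji}\ge MC_j$. It contains $L^*$. Given $W$, its link indicators $\bar L_{ij}$ are independent with means
$$\bar p_{ij}:=e^{2\bar U}W_iW_j/n .$$
The law of $(W,\bar L)$ is therefore known and free of $\theta$. For $\mathbb R^q$-valued node instruments $\phi_i$ and dyad instruments $c_{ij}=c_{ji}$, consider the latent moment
$$T_n:=\frac1{\sqrt n}\Big[\sum_i\phi_i(W_i)+\sum_{ij}c_{ij}(\bar L_{ij}-\bar p_{ij})\Big].\tag{2.1}$$

Let $\nu_{d,H}$ be the probability law with density proportional to $w^de^{-wH}f_n(w)$. Write $\mu(d,H)$ for its mean, and put $g_i(d,H):=\int\phi_i\,d\nu_{d,H}$.

**Assumption 2.4. (Instruments)** The instruments may depend on $X$ but not on the network or on $\theta$. (i) The $c_{ij}$ are bounded, $\int\phi_if_n=0$, and $\sup|\phi_i|=\tilde O(1)$. (ii) For $d\le\log^{3/2}n$ and $H\ge0$ in any bounded interval, $|g_i|\le C$ and $|\partial_Hg_i|\le C(d+1)$.

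Part (ii) is automatic when the $\phi_i$ are bounded.

### 2.4. Additional Restrictions

Section 3 uses only Assumptions 2.1, 2.2(i) and 2.3, and holds at every $n$. The asymptotic results concern observable counterparts of (2.1). We do not claim a central limit theorem for arbitrary subgraph counts, and Example 5.1 shows that none holds in this generality. Identification relies on the known cost distribution, and concerns the sum $U^*_{ij}+U^*_{ji}$.

## 3. Likelihood and Sampling Representation

### 3.1. Factorization

For a network $L$, define
$$K_{ij}:=\exp\{U^*_{ij}(L)+U^*_{ji}(L)\},\qquad p_{ij}:=K_{ij}W_iW_j/n .$$
Given $W$, the probability that $L$ is stable is
$$\pi(L\mid W)=\prod_{ij\in L}p_{ij}\prod_{ij\notin L}(1-p_{ij}).$$
This is not a likelihood, because several networks may be stable at once.

To describe the correction, give each link $ij\in L$ two independent standard exponential variables $Z_{ij},Z_{ji}$. Starting from $A=\emptyset$, repeatedly add to $A$ the links of $L$ for which
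$$Z_{ij}\ge U^*_{ij}(L)-U^*_{ij}(A)\quad\text{and}\quad Z_{ji}\ge U^*_{ji}(L)-U^*_{ji}(A).\tag{3.1}$$
Let $\rho(L)>0$ be the probability that this process reaches $L$.

An *exogenous shift* adds a constant $a_{ij}/2$ to both $U^*_{ij}$ and $U^*_{ji}$, while keeping systematic payoffs below marginal costs.

**Theorem 3.1. (Factorization)** *Suppose Assumptions 2.1, 2.2(i) and 2.3 hold.*

*(a) For every network $L$,*
$$\mathbb P(L^*=L\mid W)=\rho(L)\,\pi(L\mid W).\tag{3.2}$$
*The factor $\rho(L)$ does not depend on $W$ and is unchanged by exogenous shifts.*

*(b) Fix $W$, and consider any rule, possibly randomized, for selecting a stable network. Suppose that on a nonempty open set of exogenous shifts its likelihood has the form (3.2), with a factor that does not depend on the shift. Then at these shifts the rule selects $L^*$ almost surely.*

The proof is in Appendix A. By part (a), $\pi$ gives correct likelihood ratios for any change in the cost distribution or in the exogenous part of payoffs. Strategic parameters do enter $\rho$, so our moments will not use derivatives of $\pi$ in those directions.

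### 3.2. Sampling Representation

Given the observed network $L$ and a value $\theta$, construct $(W^\dagger,\bar L^\dagger)$ as follows.

- Draw $W^\dagger$ from the density proportional to
$$\prod_iw_i^{d_i}f_n(w_i)\prod_{ij\notin L}\Big(1-\frac{K_{ij}w_iw_j}{n}\Big).\tag{3.3}$$
- Keep every link of $L$. Add each other pair independently with probability $(\bar p_{ij}-p_{ij})/(1-p_{ij})$, evaluated at $W^\dagger$.

**Theorem 3.2. (Exact Representation)** *Under Assumptions 2.1, 2.2(i) and 2.3, the construction with $\theta=\theta_0$ satisfies*
$$(L^*,W^\dagger,\bar L^\dagger)\overset d=(L^*,W,\bar L).$$
*In particular, the $W_i^\dagger$ are i.i.d. with density $f_n$, and the links of $\bar L^\dagger$ are independent given $W^\dagger$.*

Let $T_n^\dagger(\theta)$ be (2.1) evaluated at $(W^\dagger,\bar L^\dagger)$. The *exact test* rejects $\theta$ when $|T_n^\dagger(\theta)|$ exceeds the $1-\alpha$ quantile of $|T_n|$, randomizing at ties. Its size is exactly $\alpha$, and one critical value serves for all $\theta$.

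The construction evaluates payoffs only at the observed network. For both cost laws in Section 2.1, the density of $\log W^\dagger$ is log-concave, so the first step is a standard sampling problem.

## 4. Aggregate State Variables

We next replace the draw from (3.3) by a deterministic calculation. Only the entries of $K$ at unlinked pairs enter (3.3). From here on, its other entries, including the diagonal, may be given any symmetric values in $[e^{-2\bar U},e^{2\bar U}]$.

### 4.1. Inclusive Values

Define the inclusive values $\hat H_i$ and fitted weights $\hat w_i$ by
$$\hat H_i=\frac1n\sum_jK_{ij}\hat w_j,\qquad\hat w_j=\mu(d_j,\hat H_j).\tag{4.1}$$
This is a node-level version of the inclusive value equation in Menzel (2021). Put $\bar K:=e^{2\bar U+1}$. Let $\mathcal E_n$ be the set of networks with $\max_id_i\le\log^{3/2}n$ and $\sum_id_i\le5\bar Kn$.

**Lemma 4.1. (Fixed Point)** *Suppose Assumptions 2.1–2.3 hold. Then $\mathbb P(L^*\in\mathcal E_n)\to1$. For large $n$, every $L\in\mathcal E_n$ and every $\theta$, equation (4.1) has a unique solution, to which iteration converges geometrically. The $\hat H_i$ are bounded above and away from zero, and*
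$$\hat w_i=\frac{d_i+1}{1+\hat H_i}\big(1+\tilde O(n^{-1/2})\big).$$

**Lemma 4.2. (Approximate Independence)** *Under the same assumptions, let $W^\dagger$ have density (3.3). For distinct nodes $i_1,\dots,i_r$ with $r\le4$, and functions $\psi_1,\dots,\psi_r$ that are $\tilde O(1)$,*
$$\mathbb E\prod_{a=1}^r\psi_a(W^\dagger_{i_a})=\prod_{a=1}^r\int\psi_a\,d\nu_{d_{i_a},\hat H_{i_a}}+\tilde O(n^{-1}),$$
*uniformly in $L\in\mathcal E_n$ and $\theta$.*

### 4.2. Moment Conditions

By Lemma 4.2, the mean of $T_n^\dagger(\theta)$ given the observed network is $\sqrt n\,\hat m_n(\theta)+o(1)$, where
$$\hat m_n(\theta):=\frac1n\Big[\sum_ig_i(d_i,\hat H_i)+\sum_{ij\in L}c_{ij}-\frac1{2n}\sum_{i,j}c_{ij}K_{ij}\hat w_i\hat w_j\Big].\tag{4.2}$$

To state the variance, let $A:=K/n$, and let $\Sigma$ be the diagonal matrix of the variances of $\nu_{d_i,\hat H_i}$. Let $B$ and $D$ be the $n\times q$ matrices with $i$th rows
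$$\partial_Hg_i(d_i,\hat H_i)^\top\quad\text{and}\quad\frac1n\sum_jK_{ij}\hat w_jc_{ij}^\top ,$$
and put $Q:=B+\Sigma D$. With $g_i$ evaluated at $(d_i,\hat H_i)$, define
$$\begin{aligned}n\hat V_n(\theta):={}&\sum_ig_ig_i^\top+\frac1{2n}\sum_{i,j}c_{ij}c_{ij}^\top K_{ij}\hat w_i\hat w_j\\&-B^\top D-D^\top B-D^\top\Sigma D+Q^\top(\mathrm{Id}+A\Sigma)^{-1}AQ.\end{aligned}\tag{4.3}$$
We set $\hat m_n=0$ and $\hat V_n=0$ outside $\mathcal E_n$.

### 4.3. Degree Instruments

One choice of node instruments gives triangular equations in the degrees.

**Lemma 4.3.** *Under Assumption 2.2, for each fixed $k\ge0$ there is a scalar node instrument $\phi^{(k)}$ that satisfies Assumption 2.4 and has*
$$g^{(k)}(d,H)=(-1)^d\binom kd(1+H)^{k+1}-1+O(n^{-1/2}).\tag{4.4}$$
*The bound is uniform over $d\le\log^{3/2}n$ and bounded $H$, and it also holds after differentiating in $H$.*

## 5. Asymptotic Results

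Write $S_n:=\sqrt n\,\hat m_n(\theta_0)$ and $V_n:=\hat V_n(\theta_0)$. Let $Z$ be a standard normal vector independent of the data, and let $M_+$ denote the positive part of a symmetric matrix $M$.

**Theorem 5.1. (Central Limit Theorem)** *Suppose Assumptions 2.1–2.4 hold. Then $\hat V_n(\theta)$ is uniformly bounded, $S_n=O_P(1)$, and*
$$\mathbb E\exp\{t^\top S_n-\tfrac12t^\top V_nt\}\to1\quad\text{for every }t\in\mathbb R^q.\tag{5.1}$$

*(a) For any constant symmetric matrix $\bar V$ with $V_n\preceq\bar V+o_P(1)$,*
$$S_n+(\bar V-V_n)_+^{1/2}Z\overset d\to N(0,\bar V).$$

*(b) If $V_n$ converges in probability to a constant $V$, then $S_n\overset d\to N(0,V)$.*

The proof is in Appendix C. Part (b) says that a law of large numbers for (4.3) is enough for a central limit theorem without asymptotic bias.

Part (a) needs no law of large numbers, since a large multiple of the identity is always a valid $\bar V$. For a valid positive definite $\bar V$, the set
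$$\Big\{\theta:\ \big|\bar V^{-1/2}\big(\sqrt n\,\hat m_n(\theta)+(\bar V-\hat V_n(\theta))_+^{1/2}Z\big)\big|^2\le\chi^2_{q,1-\alpha}\Big\}\tag{5.2}$$
therefore has limiting coverage exactly $1-\alpha$. Ordinary studentization cannot replace the added noise, as the next example shows.

**Example 5.1. (Tipping Point)** Let $f_n$ be the truncated standard exponential density, and fix $0<\kappa_0<\kappa_1$. Let $U^*_{ij}(L)=\frac12\log\kappa_0$ if $|L|<n\kappa_0/2$, and $\frac12\log\kappa_1$ otherwise. Denote by $L_0\subset L_1$ the networks formed under the two constant payoffs. Then $L^*=L_0$ if $|L_0|<n\kappa_0/2$, and $L^*=L_1$ otherwise.

Put $\xi_a:=\sqrt n\,(2|L_a|/(n\kappa_a)-1)$ and $v_a:=\kappa_a/(2+4\kappa_a)$. Apply the classical central limit theorem to the links given $W$, and then to $\sum_iW_i$. This shows that $(\xi_0,\xi_1)$ is asymptotically centered normal, with variances $1/v_0$ and $1/v_1$ and covariance $1/v_1$. The average degree thus tends to $\kappa_0$ or $\kappa_1$, each with probability $1/2$.

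Take $\phi_i=0$ and $c_{ij}=1$. On $\{L^*=L_a\}$, equations (4.1)–(4.3) give $S_n=v_a\xi_a+o_P(1)$ and $V_n=v_a+o_P(1)$. So $S_n$ converges in law to a Brownian motion that is stopped at time $v_0$ if it is negative then, and at time $v_1$ otherwise. The limit of $S_n/\sqrt{V_n}$ has mean $(\sqrt{v_0/v_1}-1)/\sqrt{2\pi}\ne0$.

We now turn to identification.

**Assumption 5.1. (Node-Specific Externalities)** (i) Attributes take finitely many values, each held by at least $cn$ agents. (ii) For unlinked pairs,
$$K_{ij}=\exp\{\gamma(x_i,x_j)+\beta(x_i)^\top s_i+\beta(x_j)^\top s_j\},\tag{5.3}$$
where $\gamma$ is symmetric and $s_i=S(L,X;i)\in[0,C]^{\bar k}$ is a known statistic. The parameter $\theta=(\gamma,\beta)$ lies in a compact convex set $\Theta$, and $\theta_0$ is bounded away from its boundary. (iii) We have $s_{ik}=0$ whenever $d_i<k$. (iv) For each type $y$ and $1\le k\le\bar k$, there is a fixed finite tree with typed vertices, whose root has type $y$ and degree $k$, such that $s_{ik}\ge c$ whenever the component of $i$ is a copy of that tree rooted at $i$.

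Taking $s_{ik}=1\{d_i\ge k\}$ allows an arbitrary nondecreasing, type-specific effect of the degree truncated at $\bar k$. With $\bar k=1$, the statistic may be the truncated number of agents within a given distance, or the truncated size of the agent's component. Since $\Theta$ may contain negative values of $\beta$, the case $\beta_0=0$ is covered.

We use (5.3) for all entries of $K$. The instruments are $1\{x_i=y\}\phi^{(k)}$ for each type $y$ and $k=0,\dots,\bar k$, and $1\{\{x_i,x_j\}=\{y,z\}\}$ for each unordered pair of types. Each instrument has its own coordinate. Let $\Gamma_n:=\nabla_\theta\hat m_n(\theta_0)$.

**Theorem 5.2. (Identification and Estimation)** *Suppose Assumptions 2.1–2.3 and 5.1 hold.*

*(a) With probability tending to one,*
$$|\theta-\theta'|\le C\,|\hat m_n(\theta)-\hat m_n(\theta')|\quad\text{for all }\theta,\theta'\in\Theta.$$

*(b) Any minimizer $\hat\theta$ of $|\hat m_n(\theta)|$ satisfies*
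$$\sqrt n(\hat\theta-\theta_0)=-(\Gamma_n^\top\Gamma_n)^{-1}\Gamma_n^\top S_n+o_P(1)=O_P(1).$$
*If $(V_n,\Gamma_n)$ converges in probability to a constant, the limit law is centered normal. Its sandwich variance is consistently estimated by evaluating both matrices at $\hat\theta$.*

*(c) The set (5.2) has diameter $O_P(n^{-1/2})$. For some constant $a$, the exact test rejects any sequence $\theta_n$ with $|\theta_n-\theta_0|\ge n^{-1/2}\log^an$ with probability tending to one.*

**Example 5.2. (Closed Form)** Take one type and $s_i=1\{d_i\ge1\}$. Let $\hat P_d$ be the share of nodes with degree $d$, and let $\bar d$ be the average degree. Here $\hat H_i=he^{\beta s_i}$ for a scalar $h$. At $\theta_0$, the moment conditions give, up to $o_P(1)$,
$$\hat P_0(1+h)=1,\qquad\hat P_1(1+he^\beta)^2=h,\qquad\bar d=h^2e^{-\gamma}.$$
These can be solved in turn for $h$, $\beta$ and $\gamma$.

Together with Lemma 4.1 they also imply $n^{-1}\sum_i\hat w_i=1+o_P(1)$. Hence
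$$h=e^\gamma\{e^\beta-(e^\beta-1)(1+h)^{-2}\}+o_P(1).$$
For $\beta\ge0$, the function on the right is concave, bounded and positive at zero, so it has a unique positive fixed point. Therefore $h$, $\hat P_0$, $\hat P_1$ and $\bar d$ converge in probability. Up to $o(1)$, $V_n$ and $\Gamma_n$ are continuous functions of these quantities. Thus $\hat\theta$ is asymptotically normal at every fixed interaction strength, with no added noise.

Exponential link shocks are needed for our exact results, but not for the rate.

**Corollary 5.1. (Gumbel Shocks)** *If the $\varepsilon_{ij}$ are instead standard Gumbel, then $S_n=O_P(1)$ in Theorem 5.1 and $\sqrt n(\hat\theta-\theta_0)=O_P(1)$ in Theorem 5.2 continue to hold.*

In this case there may be a bias of order $n^{-1/2}$, which we do not compute.

## 6. Conclusion

Under complementarity and exponential link shocks, the least stable network can be randomly completed to a network without strategic interactions. The completion requires no equilibrium calculation and is valid however far cascades travel. It gives exact tests and, for the externalities in Assumption 5.1, root-$n$ estimators that remain valid at tipping points.

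The moments omit the information in $\rho$, so we make no claim of efficiency. By Theorem 3.1(b), exact inference under other selection rules would need a different argument.

## Appendix A. Proofs for Section 3

### A.1. Proof of Theorem 3.1

(a) Fix $L$ and condition on $W$. Consider three events:

- (i) $L\subset\Phi(L)$.
- (ii) $\Phi(L)\subset L$.
- (iii) The iteration $A\mapsto\Phi(A)\cap L$, started at $\emptyset$, reaches $L$.

Under (ii), monotonicity gives $\Phi(A)\subset L$ for all $A\subset L$. The iteration in (iii) is then the one that defines $L^*$. Hence $\{L^*=L\}$ is the intersection of the three events.

Since $MC_i\ge U^*_{ij}(L)$, pairs belong to $\Phi(L)$ independently with probabilities $p_{ij}$. So (i) and (ii) have joint probability $\pi(L\mid W)$. Event (ii) involves only the shocks of unlinked pairs, while (i) and (iii) involve only those of linked pairs.

Given (i), the slacks $Z_{ij}:=U^*_{ij}(L)+\varepsilon_{ij}-MC_i$ of linked pairs are i.i.d. standard exponential, by lack of memory. A link of $L$ belongs to $\Phi(A)$ exactly when (3.1) holds. Thus (iii) has conditional probability $\rho(L)$, which proves (3.2). Neither $W$ nor an exogenous shift appears in (3.1).

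(b) Let $\tilde\rho$ be the factor of the other rule, and let $\pi_a$ be the probability of stability under the shift $a$. Both likelihoods sum to one, so on an open set of shifts,
$$\sum_L(\tilde\rho(L)-\rho(L))\,\pi_a(L\mid W)=0 .$$

Each $\pi_a(L\mid W)$ is a multilinear polynomial in the variables $e^{a_{ij}}$. Its monomials are indexed by supersets of $L$, and the one indexed by $L$ has a nonzero coefficient. These polynomials are therefore linearly independent, and $\tilde\rho=\rho$. The selected network contains $L^*$ and has the same law, so the two are equal almost surely. ∎

### A.2. Proof of Theorem 3.2

By (3.2) and Bayes' rule, the density of $W$ given $L^*=L$ is (3.3).

Now condition on $W$ as well. By the preceding proof, $\{L^*=L\}$ is the intersection of an event about the linked pairs with the separate events $ij\notin\Phi(L)$, $ij\notin L$. The shocks of distinct unlinked pairs thus remain independent. Since $\Phi(L)\subset\bar L$, each such pair lies in $\bar L$ with probability $(\bar p_{ij}-p_{ij})/(1-p_{ij})$. Finally, $L\subset\bar L$. The construction therefore samples $(W,\bar L)$ from its conditional law given $L^*$. ∎

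## Appendix B. Proofs for Section 4

Appendix C needs Lemmas 4.1 and 4.2 for slightly perturbed models, so we prove them in that form.

For $\tau\in\mathbb R^q$ with $|\tau|=O(n^{-1/2})$, let $\mathbb P_\tau$ be the model in which $W_i$ has density $f_n(1+\tau^\top\phi_i)$ and payoffs receive the exogenous shift $a_{ij}=\tau^\top c_{ij}$. This is well defined for large $n$. The shifted kernel $K_{ij}e^{\tau^\top c_{ij}}$ lies in $[1/\bar K,\bar K]$.

In this appendix, $K$ and (3.3) refer to the perturbed model. Let $\nu_{i,H}$ be the corresponding version of $\nu_{d_i,H}$. It has mean $\mu_i(H)$ and variance $\sigma_i^2(H)=-\partial_H\mu_i(H)$. We use two facts.

**(F1)** For $d_i\le\log^{3/2}n$ and bounded $H$,
$$\mu_i(H)=\frac{d_i+1}{1+H}\big(1+\tilde O(n^{-1/2})\big),\qquad\sigma_i^2(H)=\frac{d_i+1}{(1+H)^2}\big(1+\tilde O(n^{-1/2})\big).$$
Indeed, the cost density equals $e^{-w}(1+\tilde O(n^{-1/2}))$ on its support. Under the Gamma law with shape $d_i+1$ and rate $1+H$, the integral of $1+w^2$ beyond $\log^2n$ is at most $C2^{d_i}e^{-(\log^2n)/4}$. This is smaller than any power of $1/n$.

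**(F2)** If $\psi=\tilde O(1)$, then $\int\psi\,d\nu_{i,H}$ and its derivatives of any fixed order in $(H,\tau)$ are $\tilde O(1)$ for all $H\ge0$. This holds because $w$ and $\phi_i(w)$ are $\tilde O(1)$ on the support.

### B.1. Proof of Lemma 4.1

With probability tending to one, $\max_iW_i\le2\log n$ and $\sum_iW_i\le2n$. Given $W$, the network $L^*$ is contained in a graph with independent links of probabilities $\bar KW_iW_j/n$. On the above event, that graph has expected degrees at most $4\bar K\log n$ and expected total degree at most $4\bar Kn$. Chernoff bounds give $\mathbb P_\tau(L^*\in\mathcal E_n)\to1$.

Fix $L\in\mathcal E_n$ and let $\Psi_i(H):=n^{-1}\sum_jK_{ij}\mu_j(H_j)$. Put
$$\bar H:=4\bar K(5\bar K+1),\qquad\underline H:=\frac1{4\bar K(1+\bar H)} .$$
Each $\mu_j$ is decreasing. So for large $n$, (F1) gives
$$\Psi_i\le\bar H/2\ \text{ on }[0,\infty)^n,\qquad\Psi_i\ge2\underline H\ \text{ on }[0,\bar H]^n.\tag{B.1}$$
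All fixed points thus lie in the invariant box $[\underline H,\bar H]^n$. On that box, (F1) gives
$$\sum_j\Big|\frac{\partial\log\Psi_i}{\partial\log H_j}\Big|\le\max_j\frac{H_j\sigma_j^2(H_j)}{\mu_j(H_j)}\le\lambda$$
for a constant $\lambda<1$. So $\Psi$ is a contraction in the supremum norm of $\log H$. Together with (F1), this proves the lemma. ∎

At the fixed point, the last display says that the nonnegative matrix $\operatorname{diag}(\hat H)^{-1}A\Sigma\operatorname{diag}(\hat H)$ has row sums at most $\lambda$. A Neumann series gives
$$\|(\mathrm{Id}+A\Sigma)^{-1}\|_{\infty\to\infty}\le C.\tag{B.2}$$

### B.2. Proof of Lemma 4.2

Write $W$ for $W^\dagger$, and put $I_i:=n^{-1}\sum_jK_{ij}W_j$. Changing one coordinate of $W$ changes each $I_i$ by $\tilde O(n^{-1})$. Since $d_i=\tilde O(1)$,
$$\sum_{j\ne i:\ ij\notin L}\log(1-K_{ij}wW_j/n)=-wI_i+\tilde O(n^{-1})$$
uniformly on the support. Consequently, for $\psi=\tilde O(1)$,
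$$\mathbb E[\psi(W_i)\mid W_{-i}]=\int\psi\,d\nu_{i,I_i}+\tilde O(n^{-1}).\tag{B.3}$$

*Concentration.* Fix $i$. Let $\zeta_j:=W_j-\mathbb E[W_j\mid W_{-j}]$ and $F:=\sum_jK_{ij}\zeta_j$. By (B.3),
$$F=n\,(I_i-\Psi_i(I))+\tilde O(1).\tag{B.4}$$
By (B.4) and (F2), changing one coordinate changes $F$ by at most some $\Delta=\tilde O(1)$.

Let $F^{(j)}$ be $F$ with $W_j$ set to zero. Then $\mathbb E[\zeta_je^{uF^{(j)}}]=0$. For $|u|\Delta\le1$ it follows that
$$\big|\mathbb E[Fe^{uF}]\big|=\Big|\sum_jK_{ij}\mathbb E\big[\zeta_j(e^{uF}-e^{uF^{(j)}})\big]\Big|\le2n\bar K(\log^2n)\,\Delta|u|\,\mathbb Ee^{uF}.$$
Integrating in $u$ gives $\log\mathbb Ee^{\pm F/\sqrt n}=\tilde O(1)$. Hence $F=\tilde O(\sqrt n)$ except with probability $2n^{-5}$.

By a union bound over $i$, $\|I-\Psi(I)\|_\infty=\tilde O(n^{-1/2})$ except with probability $2n^{-4}$. On that event, (B.1) places $I$ in the invariant box, and the contraction gives $\|I-\hat H\|_\infty=\tilde O(n^{-1/2})$. Since $I=\tilde O(1)$ always,
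$$\mathbb E\|I-\hat H\|_\infty^2=\tilde O(n^{-1}).\tag{B.5}$$

*Bias.* Take expectations in (B.4), where $\mathbb EF=0$, and expand $\Psi$ around $\hat H$. By (F2) and (B.5),
$$(\mathrm{Id}+A\Sigma)(\mathbb EI-\hat H)=\tilde O(n^{-1}).$$
So (B.2) gives
$$\|\mathbb EI-\hat H\|_\infty=\tilde O(n^{-1}).\tag{B.6}$$

*Products.* In the expectation in the lemma, use (B.3) to replace each $\psi_a(W_{i_a})$ in turn by $\int\psi_a\,d\nu_{i_a,I_{i_a}}$. At each step the other factors depend on $W_{i_a}$ only through $I$, so the error is $\tilde O(n^{-1})$. Then expand the resulting product around $\hat H$. The linear term is controlled by (B.6) and the remainder by (B.5). ∎

### B.3. Proof of Lemma 4.3

Let $P_0,P_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, and put $m:=\lceil\log^2n\rceil$. Define
$$\chi_k(w):=1\{w\le1\}\sum_{j\le m}\big[(1-\partial_w)^kP_j\big](0)\,P_j(w),\qquad\phi^{(k)}:=\chi_k/f_n-1 .$$
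For every polynomial $F$ of degree at most $m$,
$$\int\chi_kF=\big[(1-\partial_w)^kF\big](0).\tag{B.7}$$
Taking $F=1$ gives $\int\phi^{(k)}f_n=0$.

We have $|P_j|\le\sqrt{2j+1}$. Markov's polynomial inequality states that $\sup|F'|\le2m^2\sup|F|$ on $[0,1]$ for polynomials of degree at most $m$. Hence $\chi_k$ and $\phi^{(k)}$ are $\tilde O(1)$.

Now take $F(w)=w^de^{-wH}$. On $[0,1]$, both $F$ and $\partial_HF$ differ from their Taylor polynomials of degree $m$ by at most $\sum_{r\ge m-d}H^r/r!$. This is smaller than any power of $1/n$. So (B.7) gives
$$\int\chi_kF=(-1)^d\,d!\binom kd(1+H)^{k-d}+O(n^{-2}),$$
and likewise for the derivative in $H$.

Finally, $g^{(k)}+1=\int\chi_kF\big/\int f_nF$. The denominator is $d!(1+H)^{-d-1}(1+o(1))$, so it is bounded away from zero. Its logarithmic derivative in $H$ is $\tilde O(1)$. This proves the claim for $d>k$. For $d\le k$, Assumption 2.2(ii) gives the denominator and its derivative with relative error $O(n^{-1/2})$. This proves (4.4), which implies Assumption 2.4(ii). ∎

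## Appendix C. Proofs for Section 5

### C.1. Proof of Theorem 5.1

*Boundedness.* On $\mathcal E_n$, the $g_i$ and the rows of $D$ are bounded. The sums of the $\hat w_i$, of the $\sigma_i^2$, and of the row norms of $B$ and $Q$ are $O(n)$. The rows of $AQ$ are therefore bounded. With (B.2), each term in (4.3) is $O(n)$, uniformly in $\theta$.

*Likelihood ratio.* Fix $L\in\mathcal E_n$, and let $K$ and $p_{ij}$ again be unperturbed. By Theorem 3.1(a), the factor $\rho(L)$ is the same under every $\mathbb P_\tau$. Hence
$$\log\frac{\mathbb P_\tau(L^*=L)}{\mathbb P_0(L^*=L)}=\Lambda(\tau)-\Lambda(0),$$
where
$$\Lambda(\tau):=\sum_{ij\in L}\tau^\top c_{ij}+\log\int\prod_iw_i^{d_i}f_n(w_i)\big(1+\tau^\top\phi_i(w_i)\big)\prod_{ij\notin L}\big(1-e^{\tau^\top c_{ij}}p_{ij}\big)\,dw .$$
Its gradient is the expectation, under the perturbed version of (3.3), of
$$\sum_i\frac{\phi_i(W_i)}{1+\tau^\top\phi_i(W_i)}+\sum_{ij\in L}c_{ij}-\sum_{ij\notin L}c_{ij}\frac{e^{\tau^\top c_{ij}}p_{ij}}{1-e^{\tau^\top c_{ij}}p_{ij}} .$$
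In the last sum, dropping the denominators and including the linked and diagonal pairs costs $\tilde O(1)$.

Let $(H^\tau,w^\tau)$ solve the perturbed version of (4.1). Lemma 4.2 then gives $\nabla\Lambda(\tau)=n\,m(\tau)+\tilde O(1)$, where
$$n\,m(\tau):=\sum_i\frac{g_i(d_i,H_i^\tau)}{1+\tau^\top g_i(d_i,H_i^\tau)}+\sum_{ij\in L}c_{ij}-\frac1{2n}\sum_{i,j}c_{ij}e^{\tau^\top c_{ij}}K_{ij}w_i^\tau w_j^\tau .$$
In particular, $m(0)=\hat m_n(\theta_0)$.

*Derivatives.* By (F2), the first two derivatives of $\Psi$ in $(H,\tau)$ are $\tilde O(1)$ in the supremum norm. By (B.2) and implicit differentiation, the same holds for the first two derivatives of $H^\tau$, $w^\tau$ and $m(\tau)$.

We have
$$w_i^\tau=\mu(d_i,H_i^\tau)-\frac{\tau^\top\partial_Hg_i(d_i,H_i^\tau)}{1+\tau^\top g_i(d_i,H_i^\tau)} .$$
So the Jacobians at $\tau=0$ satisfy $\dot w=-\Sigma\dot H-B$ and $\dot H=D+A\dot w$. Solving gives $\dot H=D-(\mathrm{Id}+A\Sigma)^{-1}AQ$. Substituting this into
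$$n\nabla m(0)=-\sum_ig_ig_i^\top+B^\top\dot H-\frac1{2n}\sum_{i,j}c_{ij}c_{ij}^\top K_{ij}\hat w_i\hat w_j-D^\top\dot w$$
yields $\nabla m(0)=-V_n$. Integrating $\nabla\Lambda$ from $0$ to $\tau=t/\sqrt n$, we obtain, uniformly on $\mathcal E_n$,
$$\Lambda(\tau)-\Lambda(0)=t^\top S_n-\tfrac12t^\top V_nt+\tilde O(n^{-1/2}).$$

*Limits.* Put $Y_n(t):=\exp\{t^\top S_n-\frac12t^\top V_nt\}$. By the last display and Section B.1,
$$\mathbb EY_n(t)=(1+o(1))\,\mathbb P_\tau(L^*\in\mathcal E_n)+\mathbb P_0(L^*\notin\mathcal E_n)\to1 .$$
This is (5.1). Since $V_n$ is bounded, $\mathbb Ee^{t^\top S_n}$ is bounded for each $t$, so $S_n=O_P(1)$. Also $Y_n(t)^2\le CY_n(2t)$, so $Y_n(t)$ is uniformly integrable.

The moment generating function of the vector in (a) is
$$\mathbb E\Big[Y_n(t)\exp\big\{\tfrac12t^\top\big(V_n+(\bar V-V_n)_+\big)t\big\}\Big].$$
The second factor is bounded and converges in probability to $e^{t^\top\bar Vt/2}$. The expectation therefore converges to the same limit, which proves (a). Part (b) is the case $\bar V=V$, in which the added term is $o_P(1)$. ∎

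### C.2. Proof of Theorem 5.2

*Step 1: Small components.* Fix one of the trees in Assumption 5.1(iv), or a single vertex of a given type, and let $r$ be its number of vertices. We claim that with probability tending to one, at least $cn$ components of $L^*$ are copies of it.

Call a pair *sure* if both agents would want the link at systematic payoff $-\bar U$. A component of $\bar L$ whose links are all sure is also a component of $L^*$. Let $N$ count such components that are copies of the tree.

With probability tending to one, $\sum_iW_i\le2n$ and each type has at least $cn$ nodes with $W_i\in[1/2,1]$. Condition on such a $W$. There are at least $cn^r$ placements of the tree on these nodes. For each placement, its links are all sure with probability at least $cn^{-(r-1)}$. Independently, no other link of $\bar L$ touches it with probability at least $c$. Hence $\mathbb E[N\mid W]\ge cn$.

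Resampling the shocks of one pair changes $N$ by at most two, and changes it with probability at most $2\bar p_{ij}$. The Efron–Stein inequality gives $\operatorname{Var}(N\mid W)\le Cn$. Chebyshev's inequality proves the claim.

*Step 2: Part (a).* Work on $\mathcal E_n$ and the events of Step 1. By (5.3),
$$\hat H_i=h(x_i)\,e^{\beta(x_i)^\top s_i},$$
where the numbers $h(y)$ depend on $\theta$. By Lemma 4.1 they lie in a fixed compact interval of $(0,\infty)$.

Fix a type $y$, and regard its $\bar k+1$ node moments as functions of free variables $(h,b)=(h(y),\beta(y))$. By Lemma 4.3, up to an additive constant and an error that is $o(1)$ together with its first derivatives, the $k$th moment is
$$\frac1n\sum_{i:\,x_i=y}(-1)^{d_i}\binom k{d_i}\big(1+he^{b^\top s_i}\big)^{k+1}.$$
Only nodes with $d_i\le k$ contribute. By Assumption 5.1(iii), the expression therefore depends only on $(h,b_1,\dots,b_k)$. The Jacobian of these expressions is thus lower triangular with bounded entries.

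Its first diagonal entry is the share of nodes that are isolated and of type $y$. For $k\ge1$, the diagonal entry is
$$(-1)^k\,\frac{k+1}n\sum_{i:\,x_i=y,\ d_i=k}\big(1+he^{b^\top s_i}\big)^k\,he^{b^\top s_i}\,s_{ik}.$$
By Step 1, all diagonal entries have fixed signs and are bounded away from zero. The average of the Jacobian along any segment has the same properties. It therefore has a bounded inverse, and this remains true after an $o(1)$ perturbation.

Let $\delta$ denote the difference between values at $\theta$ and at $\theta'$. We have shown that
$$|\delta h|+|\delta\beta|\le C|\delta\hat m_n|.\tag{C.1}$$

The dyad moment for $\{y,z\}$ is a term free of $\theta$, minus $\omega_{yz}e^{\gamma(y,z)}\eta(y)\eta(z)$. Here $\omega_{yz}$ equals $1/2$ if $y=z$ and $1$ otherwise, and
$$\eta(y):=\frac1n\sum_{i:\,x_i=y}e^{\beta(y)^\top s_i}\,\mu\big(d_i,h(y)e^{\beta(y)^\top s_i}\big).$$
By (F1), $\eta(y)$ is Lipschitz in $(h,\beta)$ and is bounded above and away from zero. So (C.1) also gives $|\delta\gamma|\le C|\delta\hat m_n|$, which proves (a).

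*Step 3: Part (b).* Since $|\hat m_n(\hat\theta)|\le|\hat m_n(\theta_0)|$, part (a) gives $\sqrt n|\hat\theta-\theta_0|\le2C|S_n|=O_P(1)$. It also bounds the smallest singular value of $\Gamma_n$ away from zero.

The implicit differentiation in Section C.1 applies jointly in $(\tau,\theta)$. So the first two derivatives of $\hat m_n(\theta)$, and the first derivative of $\hat V_n(\theta)$, are $\tilde O(1)$. With probability tending to one, $\hat\theta$ is interior. Expanding its first-order condition gives
$$\Gamma_n^\top\Gamma_n(\hat\theta-\theta_0)=-\Gamma_n^\top\hat m_n(\theta_0)+o_P(n^{-1/2}).$$
This is the stated expansion. Normality follows from Theorem 5.1(b). The derivative bounds give consistency of the plug-in matrices.

*Step 4: Part (c).* Since $\hat V_n(\theta)$ is bounded, every $\theta$ in (5.2) satisfies $\sqrt n|\hat m_n(\theta)|\le C(1+|Z|)$. Part (a) then bounds the diameter.

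For the exact test, $\mathbb E|T_n|^2=\tilde O(1)$, so the critical value is $\tilde O(1)$. Fix $L\in\mathcal E_n$ and use the kernel at $\theta_n$. Given $W^\dagger$, the vector $\sqrt n\,T_n^\dagger(\theta_n)$ has variance $\tilde O(n)$ and mean
$$\sum_i\phi_i(W_i^\dagger)+\sum_{ij\in L}c_{ij}-\frac1n\sum_{ij}c_{ij}K_{ij}W_i^\dagger W_j^\dagger+\tilde O(1).$$
By Lemma 4.2, this expression has expectation $n\hat m_n(\theta_n)+\tilde O(1)$. The same lemma shows that summands with disjoint sets of indices have covariance $\tilde O(n^{-1})$. The variance of the expression is therefore $\tilde O(n)$.

Thus, given $L$, $T_n^\dagger(\theta_n)$ has variance $\tilde O(1)$. By (a), the norm of its mean is at least $c\sqrt n|\theta_n-\theta_0|-|S_n|-o(1)$. For $a$ large enough, Chebyshev's inequality completes the proof. ∎

### C.3. Proof of Corollary 5.1

For each pair, record $(\bar U+\varepsilon_{ij}-MC_i,\ \bar U+\varepsilon_{ji}-MC_j)$ if both entries are nonnegative, and a null symbol otherwise. The network $L^*$ is a function of these records, which are independent given $W$.

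Put $u_i:=e^{\bar U}W_i/\sqrt n$. At a non-null record $(z,z')$, the ratio of the Gumbel density to the exponential density is
$$\exp\{-u_ie^{-z}-u_je^{-z'}\}\in[1-u_i-u_j,\,1].$$
For large $n$, the chi-square divergence for the pair $ij$ is therefore at most $2\bar p_{ij}(u_i+u_j)^2$.

The sum $R_n$ of these bounds has bounded expectation. Given $W$, the second moment of the full likelihood ratio is at most $e^{R_n}$. By the Cauchy–Schwarz inequality, any event $E$ determined by $L^*$ satisfies, for every $r>0$,
$$\mathbb P_{\mathrm{Gumbel}}(E)\le\mathbb P(R_n>r)+e^{r/2}\,\mathbb P_{\mathrm{exp}}(E)^{1/2}.$$
So events whose probability vanishes under exponential shocks also have vanishing probability under Gumbel shocks. Both $O_P(1)$ statements follow. ∎
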